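\documentclass[12pt]{article}
\usepackage{amsmath,amsfonts,amsthm}
\usepackage[onehalfspacing]{setspace}
\usepackage{geometry}
\usepackage[authoryear,round]{natbib}
\newtheorem{tm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{df}{Definition}

\begin{document}

\title{A Short Proof of Type-Independence in Two-Person Bargaining when the Pareto Frontier is Linear}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Van Damme and Lang study two bargainers, each with finitely many types, who privately know their disagreement payoffs, disagreement being known to be inefficient. They prove that, with a linear Pareto frontier and a prior with full support, an efficient, incentive compatible mechanism gives all types of a player the same \textit{interim} utility. We obtain this theorem from one inequality. The proof uses neither the minimax theorem nor any property of correlated equilibria, and it needs the incentive constraints of only one type of each player. We also shorten their proof for non-linear frontiers when one player has two types.
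\end{abstract}

\section{Introduction}

In this paper, we give a simpler proof of the main result of \citet[Theorem 1]{DL24}. Two players bargain over finitely many agreements. Each knows his own payoff from disagreement, and both know that some lottery over agreements is better than disagreement. The theorem says that, when the Pareto frontier is linear and the prior has full support, an efficient and incentive compatible mechanism cannot reward a good outside option. All types of a player expect the same utility, however the types are correlated.

The idea can be explained with a dollar that is always divided in full. For each player, take a type who expects the smallest share. Let each of these two types consider the following lie: he draws his report from the belief that the other one holds about him. The two lies, each evaluated by the type who tells it, lead to the \textit{same} distribution of report pairs. Hence, together they are worth exactly one dollar. As lying does not pay, the two smallest expected shares add up to at least one dollar. But the two average shares add up to one dollar, so no type can expect more than the smallest share of his player.

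The earlier proofs that we know first find a strategy that guarantees a player his \textit{ex-ante} payoff against every report of the opponent. Van Damme and Lang view the prior as a correlated equilibrium of a constant-sum game and take this strategy from the minimax theorem. They build on \citet{FO90}, who observed that the posterior beliefs in such an equilibrium are optimal strategies; see also \citet{RO74} and \citet{VI06}. Constancy of \textit{interim} payoffs under opposed interests has also been established, allowing infinite type spaces, by \citet[Lemma 1]{KNPW26} and by \citet{KST26}. The argument of the latter paper is the simplest earlier one that we know. It replaces the minimax theorem by a proof that a player's marginal distribution provides the guarantee. (\citealp{MQ23}, records the corresponding fact for coarse correlated equilibria.)

Our proof omits this step. Its ingredients are familiar: pairing two posterior beliefs goes back to Forges, and evaluating one product distribution from both sides is the usual proof that a maxmin cannot exceed a minmax. What we add is that, if this is done at the two worst-off types, nothing else is required. The earlier proofs are already short, but the step that we omit is not implicit in ours. Its conclusion can be false under the hypotheses that we use, as Remark 1 shows.

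The paper proceeds as follows. Section 2 recalls the model. Section 3 proves the theorem, compares the proof with earlier ones, and applies it to approximately efficient mechanisms and to compact intervals of types. Section 4 treats an arbitrary frontier when one player has two types, and Section 5 concludes. The two extensions from Section 3 are proved in the Appendix.

\section{The model}

There are two players, $i=1,2$, and $j$ denotes the opponent of $i$. The finite set of alternatives $A$ consists of the disagreement outcome $a_0$ and a set $A^0$ of agreements. Agreement $a$ yields the commonly known Von Neumann Morgenstern utilities $u^a=(u_1^a,u_2^a)$. Player $i$'s utility from $a_0$ is his type $t_i$, which lies in a finite set $T_i\subset\mathbb{R}$. The common prior $f$ on $T=T_1\times T_2$ has positive marginals $f_i$, and type $t_i$ holds the belief $f_i^c(t_j|t_i)=f(t)/f_i(t_i)$. The prior has \textit{full support} if it is positive on all of $T$.

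Let $U$ be the convex hull of $\{u^a\,|\,a\in A^0\}\cup T$ and let $\partial U$ be its Pareto frontier. Disagreement is inefficient: each $t\in T$ is Pareto dominated by the utility pair of some lottery on $A^0$. The frontier is \textit{linear} if it is a line segment. Such a segment has negative slope, so in this case we rescale the utilities to have $u_1+u_2=1$ on $\partial U$. The other standing assumptions of \citet{DL24} will not be needed.

\subsection{Mechanisms and their properties}

A \textit{rule} is a map $\mu:T\rightarrow\Delta(A)$. After the reports $s=(s_1,s_2)$, it selects agreement $a$ with probability $\mu^a(s)$ and disagreement with probability $\mu^0(s)$. Type $t_i$ then receives
\[
u_i^\mu(s|t_i)=\mu^0(s)t_i+\sum_{a\in A^0}\mu^a(s)u_i^a .
\]
If he reports $s_i$ and the opponent is truthful, he expects
\[
U_i^\mu(s_i|t_i)=\sum_{s_j\in T_j}f_i^c(s_j|t_i)\,u_i^\mu(s|t_i).
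\]
We write $u_i^\mu(t)=u_i^\mu(t|t_i)$ and $U_i^\mu(t_i)=U_i^\mu(t_i|t_i)$ for the \textit{ex-post} and \textit{interim} utilities from truthtelling. The \textit{ex-ante} utility is
\[
EU_i^\mu=\sum_{t_i\in T_i}f_i(t_i)U_i^\mu(t_i)=\sum_{t\in T}f(t)u_i^\mu(t).
\]
The \textit{incentive constraints} of type $t_i$ are $U_i^\mu(t_i)\geq U_i^\mu(s_i|t_i)$ for all $s_i\neq t_i$. A \textit{mechanism} is a rule that satisfies the incentive constraints of all types. A type of player $i$ is \textit{worst-off} if it minimizes $U_i^\mu$.

\begin{df}
A rule $\mu$ is efficient if $u^\mu(t)\in\partial U$ whenever $f(t)>0$. It is type-independent if each of the functions $U_1^\mu$ and $U_2^\mu$ is constant.
\end{df}

If $u^\mu(s)\in\partial U$, then $\mu^0(s)=0$, since otherwise replacing $a_0$ by a lottery that dominates it would be a Pareto improvement. A player's type enters his utility only through $a_0$. Hence, if $f$ has full support, an efficient rule satisfies
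\begin{equation}
u^\mu(s)\in\partial U\quad\text{and}\quad u_i^\mu(s|t_i)=u_i^\mu(s)\qquad\text{for all } s,\ i \text{ and } t_i. \label{eff}
\end{equation}

\section{The linear case}

The first assertion below is Theorem 1 of \citet{DL24}. The second records what the proof actually uses.

\begin{tm}
Let $\partial U$ be linear and let $f$ have full support. Then every efficient mechanism is type-independent. More generally, an efficient rule is type-independent as soon as it satisfies the incentive constraints of one worst-off type of each player.
\end{tm}

\begin{proof}[Proof of Theorem 1]
Let $x_1$ and $x_2$ be worst-off types whose incentive constraints hold. Let $p=f_2^c(\cdot|x_2)$ be the belief of $x_2$ about player 1, and let $q=f_1^c(\cdot|x_1)$ be the belief of $x_1$ about player 2. Type $x_1$ does not gain by drawing his report from $p$, and type $x_2$ does not gain by drawing his report from $q$. In both cases, the deviating type expects the report pair $s$ with probability $p(s_1)q(s_2)$. Hence, by \eqref{eff},
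\begin{equation}
\min U_1^\mu+\min U_2^\mu\;\geq\;\sum_{s\in T}p(s_1)q(s_2)\bigl[u_1^\mu(s)+u_2^\mu(s)\bigr]\;=\;1\;=\;EU_1^\mu+EU_2^\mu . \label{main}
\end{equation}
A minimum cannot exceed a mean, so $\min U_i^\mu=EU_i^\mu$ for $i=1,2$. Since every type has positive probability, $U_i^\mu$ is constant.
\end{proof}

Full support served only to obtain \eqref{eff}. The proof therefore also covers any prior with positive marginals, provided that $u^\mu(s)\in\partial U$ for all $s\in T$; this is Corollary 1 of \citet{DL24}. We close this Section with four remarks, none of which is needed for the proof.\vspace{2mm}

\noindent\textbf{Remark 1: Comparison with the earlier proofs.}

\noindent In our notation, the argument of \citet{KST26} has three steps.
\begin{enumerate}
\item[(a)] Average, over all types of player $j$, the constraints against a fixed report $s_j$. As utilities add up to $1$, this shows that a report drawn from $f_i$ guarantees player $i$ at least $EU_i^\mu$ against every $s_j$.
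\item[(b)] Every type of player $i$ can draw his report from $f_i$, so $U_i^\mu\geq EU_i^\mu$.
\item[(c)] A function that is nowhere below its mean is constant.
\end{enumerate}
In \citet{DL24}, the minimax theorem takes the place of (a). Our proof has one deviation for each player, as in (b), and the comparison with the mean, as in (c). It has no counterpart of (a).

In fact, the conclusion of (a) does not follow from the hypotheses that our proof uses. Give each player three types, with rows for player 1, and let
\[
f=\frac{1}{11}\begin{pmatrix}1&1&1\\1&2&1\\1&1&2\end{pmatrix},\qquad
u_1^\mu=\begin{pmatrix}1/2&1&0\\0&1/2&1\\1&0&1/2\end{pmatrix},\qquad u_2^\mu=1-u_1^\mu .
\]
Every type expects $1/2$ and so is worst-off. The first type of each player has a uniform belief and is indifferent among all reports, so \eqref{main} applies. Yet $f_1=(3,4,4)/11$ earns only $5/11$ against the second column. Nor is $f$ a correlated equilibrium: the second type of player 1 gets $5/8$ from the first row.\vspace{2mm}

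\noindent\textbf{Remark 2: None of the constraints used can be dropped.}

\noindent Write $n_i=|T_i|$. Steps (a) and (b) invoke all $n_1(n_1-1)+n_2(n_2-1)$ incentive constraints, whereas \eqref{main} invokes $n_1+n_2-2$. Each of the latter is needed for the second assertion of Theorem 1. To see this, fix $s_1\neq x_1$. Let the rule select player 1's favorite point of $\partial U$ if he reports $s_1$, and player 2's favorite point otherwise. This rule is efficient but not type-independent, and $x_1$ is worst-off. It satisfies all constraints of player 2, and all constraints of $x_1$ except the one against $s_1$. The case of player 2 is symmetric.\vspace{2mm}

\noindent\textbf{Remark 3: A small probability of disagreement.}

\noindent\citet[Remark 3]{DL24} note that utilities can depend on types once disagreement is allowed with probability $\varepsilon$. Inequality \eqref{main} bounds this dependence, uniformly over priors. Write $\underline{t}_i=\min T_i$.

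\begin{prop}
Let $\partial U$ be linear and let $\varepsilon\in[0,1]$; $f$ need not have full support. Suppose that, after every report pair, the mechanism $\mu$ selects $a_0$ with probability at most $\varepsilon$ and otherwise selects agreements on $\partial U$. Then
\[
\sum_{i=1,2}\bigl(EU_i^\mu-\min U_i^\mu\bigr)\leq\varepsilon\,(1-\underline{t}_1-\underline{t}_2).
\]
For each $\varepsilon$, equality holds for some bargaining problem and some such mechanism.
\end{prop}

\noindent\textbf{Remark 4: Intervals of types.}

\noindent\citet[footnote 7]{DL24} conjecture that their theorem extends to intervals of types with a continuous density. For almost all types, this is essentially contained in \citet{KNPW26} and \citet{KST26}. Under the conditions below, our proof carries over and covers every type. Here rules are Borel measurable, sums over types become integrals, efficiency is required with probability $1$, and the incentive constraints are imposed on every type.

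\begin{prop}
Let $\partial U$ be linear and let $T_1$ and $T_2$ be compact intervals. Suppose the prior has a continuous density that is positive almost everywhere, and that its marginal densities are positive everywhere. Then every efficient mechanism is type-independent.
\end{prop}

\section{The non-linear case}

If the frontier is not linear, type-independence can fail when both players have three types, but it survives when one of them has only two \citep[Theorem 2]{DL24}. We give a shorter proof of the positive part. The underlying idea, that the two players' constraints push the same monotone relation in opposite directions, is due to van Damme and Lang. They sort the columns of the payoff matrix, compare distributions, and treat ties by merging columns. We replace these steps by the identity behind Chebyshev's sum inequality.

\begin{tm}
Let $f$ have full support and let one player have two types. Then, for any shape of $\partial U$, every efficient mechanism $\mu$ is type-independent. If $f$ is not independent, $u^\mu$ is constant on $T$.
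\end{tm}

\begin{proof}[Proof of Theorem 2]
If $f$ is independent, then by \eqref{eff} the utility $U_i^\mu(s_i|t_i)$ does not depend on $t_i$. Hence, neither does its maximum over $s_i$, which is $U_i^\mu(t_i)$.

Now let $f$ not be independent and, say, $T_1=\{x,y\}$. For $k\in T_2$, put $p_k=f_2^c(x|k)$ and $\alpha_k=u_1^\mu(x,k)-u_1^\mu(y,k)$. Suppose $p_k>p_l$. Player 2's gain from reporting $k$ rather than $l$ is an affine function of the probability that he assigns to $x$. This function is non-negative at $p_k$ and non-positive at $p_l$; hence, it is non-negative at $1$ and non-positive at $0$. As the players rank the points of $\partial U$ in opposite ways,
\begin{equation}
u_1^\mu(x,k)\leq u_1^\mu(x,l)\quad\text{and}\quad u_1^\mu(y,k)\geq u_1^\mu(y,l). \label{mon}
\end{equation}
In particular, $\alpha_k\leq\alpha_l$. The incentive constraints of player 1 are
\begin{equation}
\sum_k f(x,k)\alpha_k\;\geq\;0\;\geq\;\sum_l f(y,l)\alpha_l. \label{ic}
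\end{equation}
Multiply the first sum by $f_1(y)$ and the second by $f_1(x)$, subtract, and group the terms $(k,l)$ and $(l,k)$. This gives
\[
0\leq\sum_{k,l}f(x,k)f(y,l)(\alpha_k-\alpha_l)=\sum_{k,l:\,p_k>p_l}f_2(k)f_2(l)(p_k-p_l)(\alpha_k-\alpha_l).
\]
No term on the right is positive, so all vanish, and both inequalities in \eqref{mon} are equalities. Thus columns $k$ and $l$ of $u_1^\mu$ coincide whenever $p_k\neq p_l$. Since $f$ is not independent, the $p_k$ are not all equal, so two columns with $p_k=p_l$ both coincide with a third. Hence all columns coincide, $\alpha$ is constant, and \eqref{ic} gives $\alpha=0$. Therefore $u_1^\mu$ is constant and, by efficiency, so is $u_2^\mu$.
\end{proof}

\section{Conclusion}

With a linear frontier and a prior with full support, type-independence follows from two deviations. If an efficient rule treats the types of some player unequally, then the two worst-off types together expect less than the whole pie. At least one of them then gains by reporting according to the other's belief. The proof thus identifies a profitable lie directly from the prior and the \textit{interim} utilities, without solving any game.

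\bigskip
\begin{center}
{\large\textbf{Appendix: Proofs of the Propositions}}
\end{center}

\begin{proof}[Proof of Proposition 1]
Every point of $U$ is weakly dominated by a point of $\partial U$, so its coordinates add up to at most $1$. With $x_1,x_2,p,q$ as in the proof of Theorem 1, we thus have $x_1+x_2\leq1$ and $EU_1^\mu+EU_2^\mu\leq1$. For every $s\in T$,
\[
u_1^\mu(s|x_1)+u_2^\mu(s|x_2)=1-\mu^0(s)(1-x_1-x_2)\geq1-\varepsilon(1-\underline{t}_1-\underline{t}_2).
\]
The two deviations used in \eqref{main} show that $\min U_1^\mu+\min U_2^\mu$ is at least the right-hand side. This proves the bound.

For equality, we adapt the example in \citet[Remark 1]{DL24}. Let the agreements yield $(1,0)$ and $(0,1)$, let $T_1=T_2=\{l,h\}$ with $0<l<h<\frac12$, and let $f(l,h)=f(h,l)=\frac12$. Put $\delta=\varepsilon(\frac12-l)$. After different reports, a lottery over the agreements gives $\frac12+\delta$ to the player who reported $h$ and $\frac12-\delta$ to the other. After equal reports, $a_0$ is selected with probability $\varepsilon$, and the fair lottery over the agreements otherwise. By lying, type $t_i$ gets $\frac12-\varepsilon(\frac12-t_i)$. This equals $\frac12-\delta$ for type $l$ and is at most $\frac12$ for type $h$, so the rule is a mechanism. Both sides of the bound equal $2\delta$.
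\end{proof}

\begin{proof}[Proof of Proposition 2]
The conditional density $f_i^c$ is continuous on the compact set $T$, hence uniformly continuous. Let $K$ bound all utilities in absolute value. For every report $s_i$,
\[
|U_i^\mu(s_i|t_i)-U_i^\mu(s_i|t_i')|\leq|t_i-t_i'|+K\int_{T_j}|f_i^c(s_j|t_i)-f_i^c(s_j|t_i')|\,ds_j .
\]
The bound does not depend on $s_i$. Hence $U_i^\mu=\sup_{s_i}U_i^\mu(s_i|\cdot)$ is continuous, and it has a minimizer $x_i$. As the density of the prior is positive almost everywhere, \eqref{eff} holds for all $s$ outside a set of Lebesgue measure zero. This set is also null for the density $p(s_1)q(s_2)$. By Fubini's theorem, the two deviations therefore yield \eqref{main}, with an integral in place of the sum. So $\min U_i^\mu=EU_i^\mu$. Since $U_i^\mu$ is continuous and $f_i$ is positive, $U_i^\mu$ is constant.
\end{proof}

\end{document}
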